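# How Much Power Can Standardization Lose? Sharp Bounds for Large-Scale Gaussian Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fu, Gang, James and Sun (2019) showed that reducing heteroscedastic data to $z$-values or $p$-values can cost power in multiple testing. We determine how large this cost can be for independent Gaussian statistics with known variances, when the marginal false discovery rate is held at $\alpha$ and a proportion $\pi$ of the hypotheses are non-null. Given the power of the best standardized rule, we find the exact largest power available from the full data. This result covers $p$-values with arbitrary effects and $z$-values with effects of one sign, and the worst case needs only one effect size and three variances. We then derive two sharp asymptotic laws, both for effects of arbitrary sign. The largest absolute loss of $z$-values is asymptotic to $\phi(0)/\{e\sqrt{2\log\kappa}\}$ as $\kappa=(1-\pi)(1-\alpha)/(\pi\alpha)\to\infty$. The relative loss can be far greater: for fixed $\kappa>1$ and full-data power $e^{-B}\to0$, the worst standardized power is $\exp\{-(4/27+o(1))B^3/\log^2\kappa\}$. The theory extends to covariates that leave the null distribution unchanged and raise the odds of a signal by a bounded factor. Finally, when effects are independent of variances, we give a Benjamini–Hochberg procedure whose weights use only the ranks of the variances. It controls the false discovery rate in finite samples and, in sparse problems with many discoveries, reduces a polynomial loss to a polylogarithmic one.

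## 1 Introduction

Large studies usually report an estimate $X_i$ and a standard error $\sigma_i$ for each of $m$ units. Most analyses form $Z_i=X_i/\sigma_i$, convert it to a two-sided $p$-value $P_i$, and apply the BH procedure of Benjamini and Hochberg (1995) to control the false discovery rate (FDR).

Each reduction discards information. Genovese and Wasserman (2002) described the best rule based on $p$-values, and Sun and Cai (2007) showed that $z$-values can do better. Fu et al. (2019) showed that the pairs $(X_i,\sigma_i)$ can do better still, and proposed the HART procedure to exploit this. In their leading example the three optimal rules have powers 5.0%, 7.2% and 10.5%. Their theory orders these numbers but does not bound the gaps. It therefore leaves open whether the loss from standardization is always modest, or whether it can remove nearly every discovery.

This article answers that question for independent Gaussian statistics, comparing rules at the same marginal FDR. Theorems 1–3 assume known variances.

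- **The exact worst case.** Theorem 1 gives the largest full-data power compatible with a given standardized power, with no asymptotics. It treats $p$-values in general, and $z$-values when the effects have one sign.
- **The absolute loss is small.** As signals become rare, the largest losses from $(X,\sigma)$ to $Z$, from $Z$ to $P$, and from $(X,\sigma)$ to $P$ vanish at a common rate, with constants $1/e$, $\log2$ and $2/e$ (Theorem 2).
- **The relative loss can be nearly total.** Theorem 3 gives its sharp exponent. Even for fixed $\pi$ and $\alpha$, the full data can yield $m^{1-o(1)}$ expected true discoveries while every valid $z$-value rule yields $o(1)$.
- **Most of that exponent can be removed without estimation.** When effects are independent of variances, one fixed sequence of weights, assigned by the rank of $\sigma_i$, does so for all effect distributions and designs (Theorem 4).

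The question has a long history. Cox (1958) observed that testing at the same level with two instruments of different precision is not most powerful. Optimal levels for a *given* configuration of effects were derived by Spjøtvoll (1972), Roeder and Wasserman (2009) and Roquain and van de Wiel (2009). Closest to our work, Dobriban et al. (2015, Section 3.2) computed the gain of weighted Bonferroni testing for a mixture of large and negligible effects. Data-driven methods that use covariates include those of Cai and Sun (2009), Ignatiadis et al. (2016), Lei and Fithian (2018) and Durand (2019). Estimated variances are treated by Seo and Lim (2026) and Ignatiadis and Roquain (2026). Without covariates, asymptotic optimality of BH was established by Bogdan et al. (2011), Neuvial and Roquain (2012) and Abraham et al. (2024). To our knowledge, no earlier result gives the sharp gain over *all* effect distributions and designs.

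The results have three consequences. First, they limit every method in the model that controls the marginal FDR, however it uses the covariate. Second, they put the two kinds of side information distinguished by Fu et al., on sparsity and on the shape of the alternative, on one scale. Third, they locate the benefit of heteroscedasticity adjustment: when signals are rare, it matters in studies where only a small fraction of them can be found.

Section 2 gives the formulation and an example. Section 3 presents the bounds, and Section 4 the rank-weighted procedure. Section 5 discusses connections and open issues. Proofs are in the Appendix.

## 2 Problem Formulation and the Cost of Standardizing

### 2.1 Problem formulation

The $m$ units are independent and identically distributed. Each has a state $\theta\sim\text{Bernoulli}(\pi)$, a covariate $S$ and a standardized effect $\eta\ne0$. We observe $(Z,S)$, where
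$$Z\mid\theta,S,\eta\sim N(\theta\eta,1).\tag{2.1}$$
Let $E_0$ and $E_1$ denote expectation given $\theta=0$ and $\theta=1$, and let $Q_0$ and $Q_1$ be the corresponding laws of $S$. We assume
$$dQ_1/dQ_0\le\Gamma.\tag{2.2}$$
Thus the covariate multiplies the odds of a signal by at most $\Gamma\ge1$. The law of $\eta$ given $S$ is arbitrary.

The main special case is the *HART model*. Here $S=\sigma$, $\eta=\mu/\sigma$ and $X=\sigma Z$, where $\theta$, $\mu\sim G$ and $\sigma\sim H$ are independent. We call $H$ the design. This model has $\Gamma=1$. The general model also covers the extension proposed in the discussion of Fu et al., in which $\pi$ and $G$ vary with $\sigma$, provided (2.2) holds.

A rule $(\delta_1,\dots,\delta_m)\in\{0,1\}^m$ may use the data from all units. It is *valid* if
$$\text{mFDR}=\frac{E\sum_i(1-\theta_i)\delta_i}{E\sum_i\delta_i}\le\alpha.$$
Its power is $\text{ETP}/(m\pi)$, where $\text{ETP}=E\sum_i\theta_i\delta_i$. Put $\psi(z,s)=m^{-1}\sum_iE(\delta_i\mid Z_i=z,S_i=s)$. By independence of the units, the power equals $E_1\psi$, and the rule is valid exactly when
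$$\kappa E_0\psi\le E_1\psi,\qquad\kappa=\frac{(1-\pi)(1-\alpha)}{\pi\alpha}.\tag{2.3}$$

Let $y$ be the maximum of $E_1\psi$ over tests $0\le\psi\le1$ satisfying (2.3). This is the power of the full-data oracle, and no valid rule exceeds it. Define $x_z$ and $x_p$ in the same way for tests that depend only on $Z$ and only on $|Z|$. Then $x_p\le x_z\le y$. Throughout we assume $\kappa>\Gamma$ and write
$$L=\log(\kappa/\Gamma).$$

Two comparisons are treated together, indexed by the number of tails $k$.

- **Case $k=2$.** The effects have arbitrary signs and $x=x_p$.
- **Case $k=1$.** The effects are positive and $x=x_z$.

Write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. The standardized test with cutoff $t$ has size $k\bar\Phi(t)$. Its power against an effect of magnitude $\eta$ is
$$u_t(\eta)=\bar\Phi(t-\eta)+(k-1)\bar\Phi(t+\eta).$$

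### 2.2 Dilution and power loss: an illustrative example

Take $\pi=\alpha=0.1$, as in Fu et al., so that $\kappa=81$. Suppose a fraction $q$ of the units are precise, with standardized effect $\eta$, and the rest are so noisy that their standardized effect is essentially zero. The full-data oracle ignores the noisy units. A $z$-value rule must also pay for their false positives, so it needs a higher cutoff.

For $q=0.305$ and $\eta=2.4$ we get $x_z\approx7.2\%$ and $y\approx13.5\%$. The $z$-value power is the same as in the example of Fu et al., and the gain is about twice as large. Theorem 1 shows that, to this precision, no HART model with positive effects and the same $x_z$ does better.

For $q=0.01$ and $\eta=2$ we get $x_z\approx5\times10^{-6}$ and $y\approx2\times10^{-3}$. The absolute loss is tiny. Yet among a million tests the full-data oracle makes about 215 true discoveries on average, and the $z$-value oracle about 0.5. Absolute and relative losses therefore need separate answers. These numerical values are not used in the proofs.

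## 3 Sharp Bounds on the Loss

### 3.1 The least favorable design

**Theorem 1.** *Fix $\kappa>\Gamma\ge1$, $k\in\{1,2\}$ and $x\in(0,1)$, and define $t$ by $k\bar\Phi(t)=x/\kappa$. Among models (2.1)–(2.2) in Case $k$ whose standardized oracle has power $x$, the supremum of $y$ is*
$$U_k(x)=\max\{q_0b+q\bar\Phi(s-\eta)+q_\infty\}.$$
*The maximum is over probability vectors $(q_0,q,q_\infty)$, $\eta>0$, $b\in[0,1]$ and $s\in[-\infty,\infty]$ such that*
$$q_0x/\kappa+q\,u_t(\eta)+q_\infty=x,$$
$$(\kappa/\Gamma)\{q_0b+q\bar\Phi(s)\}\le q_0b+q\bar\Phi(s-\eta)+q_\infty.$$
*For $\Gamma=1$, the supremum is approached in the HART model with one positive effect size and three values of $\sigma$.*

The worst design thus has one informative level of precision. The other units are, in the limit, pure noise (mass $q_0$) or noise-free (mass $q_\infty$). No richer family of variances, and no other covariate satisfying (2.2), produces a larger gap.

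### 3.2 The absolute loss

Let $\omega=\phi(0)/\sqrt{2L}$. We measure the information in the covariate by
$$I_k=\sup\{E_1\log_+W(S):\ W\ge0,\ E_0W(S)\le k\},$$
where $\log_+=\max(\log,0)$.

**Theorem 2.** *Fix $\Gamma$ and let $\kappa\to\infty$.*

*(a) In Case $k$, uniformly over models (2.1)–(2.2),*
$$y-x\le\{I_k+o(1)\}\,\omega.$$
*For each fixed pair $(Q_0,Q_1)$, the supremum of $y-x$ over laws of $\eta$ given $S$ is $\{I_k+o(1)\}\omega$. Moreover, with $D=\mathrm{KL}(Q_1\|Q_0)$,*
$$D+\log k\le I_k\le D+\log(k+1).\tag{3.1}$$

*(b) In the HART model, with no restriction on the signs of the effects,*
$$\sup_{G,H}(y-x_z)\sim\frac{\omega}{e},\qquad\sup_{G,H}(x_z-x_p)\sim\omega\log2,\qquad\sup_{G,H}(y-x_p)\sim\frac{2\omega}{e}.$$

*(c) Suppose $\alpha$ is fixed, $\pi\to0$ and $m\pi/\sqrt L\to\infty$. Then, uniformly over models (2.1)–(2.2), the level-$\alpha$ BH procedure on two-sided $p$-values has power at least $y-\{I_2+o(1)\}\omega$.*

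Part (c) compares ordinary BH, model by model, with every valid rule that uses the covariate and knows all the distributions. In the HART model $I_2\le2/e$, and by (b) the best $p$-value rule can lose that much.

### 3.3 The relative loss

For $B,L>0$ define
$$\Lambda(B,L)=\frac{\{(L+B/3)^{3/2}+(B/3)^{3/2}\}^2}{L^2}-L-B.$$
Let $x_*(B)$ be the infimum of the standardized power over models (2.1)–(2.2) with $y\ge e^{-B}$. In this subsection the standardized power may be either $x_p$ or $x_z$, and the signs of the effects are unrestricted.

**Theorem 3.** *(a) Suppose $y\ge e^{-B}$ and $0<\ell<L$. Put $B'=B+L-\ell+\log\{2\Gamma/(1-e^{\ell-L})\}$. Then*
$$x_z\ge x_p\ge2\kappa\,\bar\Phi\Big(\sqrt{2\{\ell+B'+\Lambda(B',\ell)\}}\Big).$$

*(b) Fix $\Gamma$ and $L_0>0$. As $B\to\infty$, uniformly in $L\ge L_0$,*
$$\log\frac{e^{-B}}{x_*(B)}=\{1+o(1)\}\Lambda(B,L)+o(1).$$
*For $\Gamma=1$, this loss is attained in the HART model with one positive effect size and two values of $\sigma$.*

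The function $\Lambda$ is asymptotic to $2(B/3)^{3/2}/\sqrt L$ when $B/L\to0$, and to $4B^3/(27L^2)$ when $B/L\to\infty$. It is always at least as large as each of these expressions; see (B.5). The next result follows by substitution.

**Corollary 1.** *Under the conditions of Theorem 3(b):*

*(i) $x_*(B)/e^{-B}\to1$ if and only if $B^3/L\to0$.*

*(ii) If $\alpha$ is fixed, $\pi\to0$ and $e^{-B}=\pi^b$ with $b>0$ fixed, then $x_*(B)=\pi^{a+o(1)}$, where*
$$\sqrt{1+a}=(1+b/3)^{3/2}+(b/3)^{3/2}.$$

*(iii) If $\pi$, $\alpha$ and $c>0$ are fixed and $B=c(\log m)^{1/3}$, then the full-data oracle has ETP $m^{1-o(1)}$. The worst-case ETP of the standardized oracle is $m^{1-4c^3/(27L^2)+o(1)}$, which tends to zero when $c^3>27L^2/4$.*

### 3.4 Estimated variances

The smallness of the absolute loss requires accurate variances. In the HART model, suppose we observe $\hat\sigma$ in place of $\sigma$, where $n\hat\sigma^2/\sigma^2\sim\chi^2_n$ independently of the other variables. Let $\hat y$ be the oracle power based on $(X,\hat\sigma)$, and let $x_t$ be the oracle power based on two-sided $t$-test $p$-values.

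**Proposition 1.** *If $\kappa\to\infty$ and $n/L^{3/2}\to\gamma\in[0,\infty]$, then*
$$\sup_{G,H}(\hat y-x_t)\to2\Phi\Big(\frac1{2\sqrt2\,\gamma}\Big)-1.$$

The worst-case loss tends to zero when $n\gg L^{3/2}$ and to one when $n\ll L^{3/2}$.

## 4 Weighting by the Ranks of the Variances

The large losses in Theorem 3 arise because a few informative units are pooled with many noisy ones. We do not know how many are informative, but in the HART model they are the most precise ones. This suggests spreading the error budget over all orders of magnitude of the rank.

In this section the design $\sigma_1\le\dots\le\sigma_m$ is fixed, and $y$ is the oracle power when $H$ is its empirical distribution. The argument leading to (2.3) again shows that no valid rule has power above $y$.

**Procedure 1 (rank-weighted BH).** *Set*
$$W_j=\frac{2m}{j\{2+\log(m/j)\}^2}.$$
*Let $\hat r$ be the largest $r\in\{0,\dots,m\}$ for which at least $r$ indices satisfy $P_j\le\alpha rW_j/m$. Reject hypothesis $j$ if $P_j\le\alpha\hat rW_j/m$.*

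The function $2/\{v(2-\log v)^2\}$ decreases on $(0,1]$ and integrates to one. Hence $W_1\ge\dots\ge W_m=1/2$ and $\sum_jW_j\le m$. For independent $p$-values that are uniform under the null, BH with fixed weights has FDR at most $\alpha\sum_jW_j/m$ (Genovese et al., 2006). Procedure 1 therefore controls the FDR at level $\alpha$ for every $m$. It also rejects everything that BH rejects at level $\alpha/2$.

Similar summable sequences appear in universal coding (Rissanen, 1983) and online testing (Javanmard and Montanari, 2018). Our contribution is the following guarantee, whose first part does not need normality.

**Theorem 4.** *Let $0<\varepsilon\le1/4$.*

*(a) Suppose the pairs $(\theta_j,P_j)$ are independent, $\theta_j\sim\text{Bernoulli}(\pi)$, and the non-null distribution functions of the $p$-values are concave and ordered, $F_1\ge\dots\ge F_m$. Take any thresholds $a_j\in[0,1]$, with average $\bar a$ and power $p=m^{-1}\sum_jF_j(a_j)>0$. Put $K=2+\log\{1/(\varepsilon p)\}$. If*
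$$\frac{\bar a}{\pi p}\le\frac{\varepsilon\alpha}{2K^2},\tag{4.1}$$
*then Procedure 1 has $\mathrm{ETP}\ge(1-2\varepsilon)m\pi p-3$.*

*(b) In the HART model with a fixed design, suppose $\pi,\alpha\le1/2$ and $\kappa\ge4/\varepsilon$. Put $B=\log(1/y)$ and $\zeta=\log(2+B)\sqrt{1+B+L}/L$. There is a constant $C_\varepsilon$ such that, for every $m$, design and $G$, Procedure 1 has*
$$\mathrm{ETP}\ge(1-3\varepsilon)^2\,m\pi y\,\exp\big\{-C_\varepsilon\big(\zeta\sqrt{1+B}+\zeta^2\big)\big\}-3.$$

The table compares the logarithms of the loss factors as $B\to\infty$. It omits the $o(1)$ in Theorem 3, and the factor $(1-3\varepsilon)^2$ and the additive 3 in Theorem 4.

| Regime | Standardized oracle, worst case | Procedure 1 |
|---|---|---|
| $B/L\to0$ | $\sim2(B/3)^{3/2}/\sqrt L$ | $O(\sqrt{B/L}\,\log B)$ |
| $B\asymp L$ | of order $L$ | $O(\log L)$ |
| $\kappa\ge16$ fixed | $\sim4B^3/(27L^2)$ | $O(B\log^2B)$ |

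In particular, let $\pi=m^{-\beta}$ with $\beta\in(0,1)$ and $\alpha\le1/2$ fixed. For large $m$, Procedure 1 has ETP at least $m\pi y/(\log m)^C-3$, with $C$ independent of the design and of $G$. Indeed, the claim is trivial unless $B\le\log m$. By Corollary 1(ii), the $z$-value oracle can lose a power of $m$ in the same setting.

## 5 Discussion

### 5.1 Multiple testing with side information

By Theorem 2, one nat of information about which hypotheses are non-null is worth at most about $\omega$ in power. By (3.1), knowledge of the effect sizes adds at most $\log(1+1/k)$ nats to the baseline $D+\log k$, however detailed it is. This resembles the bound of Barron and Cover (1988) on the value of side information in investment.

Fu et al. observed that ordering hypotheses by $\sigma_i$ can be unhelpful, since $\sigma_i$ need not predict which are non-null. Theorem 4 shows that the ordering is useful for another reason: it orders the power functions. The optimal weights need not be monotone in $\sigma_i$, but one monotone sequence competes with all of them.

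### 5.2 Open issues and future directions

First, we have not found the exact finite-$\kappa$ frontier for $z$-values with effects of both signs, although Theorems 2(b) and 3 give its asymptotics in the HART model. Second, the convergence in Theorem 2 is slow. At $\kappa=81$ we have $\omega/e\approx0.05$, whereas the first example of Section 2.2 loses $0.063$, so Theorem 1 should be used for numerical work. Third, we do not claim that the logarithmic factors in Theorem 4 are optimal. Finally, dependent noise is not covered, and neither is the optimal power under FDR control in place of mFDR control.

## References

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* 52.

Barron, A. R. and Cover, T. M. (1988). A bound on the financial value of information. *IEEE Trans. Inform. Theory* 34.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.

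Bogdan, M., Chakrabarti, A., Frommlet, F. and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.* 39.

Cai, T. T. and Sun, W. (2009). Simultaneous testing of grouped hypotheses. *J. Amer. Statist. Assoc.* 104.

Cox, D. R. (1958). Some problems connected with statistical inference. *Ann. Math. Statist.* 29.

Dobriban, E., Fortney, K., Kim, S. K. and Owen, A. B. (2015). Optimal multiple testing under a Gaussian prior on the effect sizes. *Biometrika* 102.

Durand, G. (2019). Adaptive $p$-value weighting with power optimality. *Electron. J. Stat.* 13.

Fu, L., Gang, B., James, G. M. and Sun, W. (2019). Heteroscedasticity-adjusted ranking and thresholding for large-scale multiple testing. arXiv:1910.08107.

Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with $p$-value weighting. *Biometrika* 93.

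Genovese, C. R. and Wasserman, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. *J. R. Stat. Soc. B* 64.

Ignatiadis, N., Klaus, B., Zaugg, J. B. and Huber, W. (2016). Data-driven hypothesis weighting increases detection power in genome-scale multiple testing. *Nature Methods* 13.

Ignatiadis, N. and Roquain, E. (2026). Empirical Bayes prepivoting under group invariance: false discovery rate control and moderated t-tests. arXiv:2609.26764.

Javanmard, A. and Montanari, A. (2018). Online rules for control of false discovery rate and false discovery exceedance. *Ann. Statist.* 46.

Kemperman, J. H. B. (1968). The general moment problem, a geometric approach. *Ann. Math. Statist.* 39.

Lei, L. and Fithian, W. (2018). AdaPT: an interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* 80.

Neuvial, P. and Roquain, E. (2012). On false discovery rate thresholding for classification under sparsity. *Ann. Statist.* 40.

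Rissanen, J. (1983). A universal prior for integers and estimation by minimum description length. *Ann. Statist.* 11.

Roeder, K. and Wasserman, L. (2009). Genome-wide significance levels and weighted hypothesis testing. *Statist. Sci.* 24.

Roquain, E. and van de Wiel, M. A. (2009). Optimal weighting for false discovery rate control. *Electron. J. Stat.* 3.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.

Seo, K. and Lim, J. (2026). Conformalized method for empirical Bayes normal mean inference problem with heteroscedastic variance. arXiv:2604.01629.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Spjøtvoll, E. (1972). On the optimality of some multiple comparison procedures. *Ann. Math. Statist.* 43.

Sun, W. and Cai, T. T. (2007). Oracle and adaptive compound decision rules for false discovery rate control. *J. Amer. Statist. Assoc.* 102.

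Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions. *Ann. Math. Statist.* 30.

# Appendix

## A Formulas and Lemmas

The normal hazard $M=\phi/\bar\Phi$ is convex and satisfies $0<M'<1$ (Sampford, 1953). Also $M(w)>w$, $M(0)<1$ and $M'(0)>1/2$. Hence
$$w\le M(w)\le w_++1,\qquad M'\ge\tfrac12\text{ on }[0,\infty),\qquad\log\frac{\bar\Phi(s)}{\bar\Phi(t)}=\int_s^tM.\tag{A.1}$$
We also use, for $d\ge0$,
$$\bar\Phi(t-d)\ge\bar\Phi(t)e^{td-d^2/2},\qquad\bar\Phi(w)\le e^{-w_+^2/2},\qquad\phi(w)^2\le\bar\Phi(w).\tag{A.2}$$
The first two follow from (A.1). The third is Cauchy–Schwarz applied to $\phi(w)=\int_w^\infty z\phi(z)\,dz$.

For $\lambda\ge0$ define
$$V_\lambda(\eta)=\sup_{s\in[-\infty,\infty]}\{\bar\Phi(s-\eta)-\lambda\bar\Phi(s)\},$$
and set $V_\lambda(\infty)=u_t(\infty)=1$. For $\lambda=e^\ell$ and $0<\eta<\infty$, the supremum is attained at the classical cutoff $s=\ell/\eta+\eta/2$ (Spjøtvoll, 1972). Therefore
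$$V_\lambda(\eta)\le\bar\Phi(\ell/\eta-\eta/2),\qquad V_\lambda'(\eta)=\phi(\ell/\eta-\eta/2).\tag{A.3}$$
The function $V_\lambda$ is continuous on $[0,\infty]$ and positive on $(0,\infty]$. It is nonincreasing and 1-Lipschitz in $\lambda$.

Let $\nu$ be the law of $|\eta|$ given $\theta=1$. The following lemmas are proved in Section D.

**Lemma 1.** *The ratio $\int u_t\,d\nu/\{k\bar\Phi(t)\}$ increases strictly and continuously from 1 to $\infty$, as $t$ ranges over $\mathbb R$ for $k=1$ and over $(0,\infty)$ for $k=2$. In Case $k$, the standardized oracle uses the cutoff $t$ at which the ratio equals $\kappa$, so that $x=\int u_t\,d\nu=\kappa k\bar\Phi(t)$.*

**Lemma 2.** *There is a function $s(S)\in[-\infty,\infty]$ with*
$$E_0\bar\Phi(s(S))\le y/\kappa,\qquad y\le E_1\bar\Phi(s(S)-|\eta|).$$
*Consequently $(1-\lambda e^{-L})y\le\int V_\lambda\,d\nu$ for $0\le\lambda<e^L$.*

**Lemma 3.** *Apply level-$\alpha$ BH with fixed weights $W_j$ to independent units. Let $\tau>0$ and $0<\gamma<1$. If $N=\sum_j\Pr(P_j\le\tau W_j)$ satisfies $(1-\gamma)N\ge m\tau/\alpha$, then*
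$$\mathrm{ETP}\ge\sum_j\Pr(\theta_j=1,\,P_j\le\tau W_j)-\frac2{e\gamma^2}.$$

## B Proofs of Theorems

### B.1 Proof of Theorem 1

We reduce the problem to a moment problem, show that its solution has at most one interior atom, and then realize that solution.

**Part 1: reduction.** Let $\nu$ be a law on $[0,\infty]$ other than the point mass at zero. Consider the experiment in which the effect $\eta\ge0$ is itself the covariate and has law $\nu$ under both states. Signals with $\eta=\infty$ are detected at no cost in size. Let $\mathcal R(a)$ be the best power at size $a$, and put
$$Y(\nu)=\max\{\mathcal R(a):e^La\le\mathcal R(a)\}.$$
The function $\mathcal R$ is concave, and $\mathcal R(a)/a\to\infty$ as $a\to0$, so Slater's condition holds. Also $\max_a\{\mathcal R(a)-\lambda a\}=\int V_\lambda\,d\nu$. Lagrange duality gives
$$Y(\nu)=\min_{\xi\ge0}J(\nu,\xi),\qquad J(\nu,\xi)=(1+\xi)\int V_{\lambda(\xi)}\,d\nu,\qquad\lambda(\xi)=\frac{\xi e^L}{1+\xi}.$$
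Since $1+\xi=1/\{1-\lambda(\xi)e^{-L}\}$, Lemma 2 shows that $y\le Y(\nu)$ in every model.

By Lemma 1, a model has standardized power $x$ exactly when its $\nu$ lies in
$$\mathcal N=\Big\{\nu\text{ on }[0,\infty]:\int u_t\,d\nu=x\Big\}.$$
This set is convex and weakly compact. Because $u_t(0)=x/\kappa<x<1$, it is nonempty and excludes the point mass at zero. Hence $\min_{\mathcal N}\int V_{e^L}\,d\nu>0$. It follows that $J\to\infty$ as $\xi\to\infty$, uniformly on $\mathcal N$, and we may restrict $\xi$ to a compact interval.

The function $J$ is jointly continuous and affine in $\nu$. It is convex in $\xi$, since $J=\max_a\{(1+\xi)\mathcal R(a)-\xi e^La\}$. Thus $Y$ is continuous on $\mathcal N$, and the minimax theorem (Sion, 1958) gives a saddle point $(\nu^*,\xi^*)$. In particular $\nu^*$ maximizes both $Y$ and $J(\cdot,\xi^*)$ over $\mathcal N$.

**Part 2: at most one interior atom.** Suppose first that $\xi^*>0$, and write $\lambda=\lambda(\xi^*)=e^\ell$. We use the supporting-line argument for moment problems (Kemperman, 1968). The maximum of $\int V_\lambda\,d\nu$ given $\int u_t\,d\nu$ is a concave function of the latter, and $x$ is interior to its domain. So there are constants $A_0,A_1$ with
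$$f(\eta):=V_\lambda(\eta)-A_0-A_1u_t(\eta)\le0\quad\text{on }[0,\infty],$$
and $f=0$ holds $\nu^*$-almost everywhere.

On $(0,\infty)$ we have $u_t'>0$ and $f'=u_t'(r-A_1)$, where $r=V_\lambda'/u_t'$. By (A.3),
$$g(\eta):=\eta^3(\log r)'(\eta)=\begin{cases}\ell^2+\frac34\eta^4-t\eta^3,&k=1,\\[2pt]\ell^2+\frac34\eta^4-t\eta^3\coth(t\eta),&k=2.\end{cases}$$

We claim that $g'$ has at most one zero, at which it passes from negative to positive. For $k=1$ this is clear from $g'=3\eta^2(\eta-t)$. For $k=2$ we have $t>0$ and
$$\frac{g'(\eta)}{\eta^3}=3-t^2h(t\eta),\qquad h(w)=\frac{3\coth w}{w}-\frac1{\sinh^2w}.$$
The claim follows because $\sinh w>w$ gives
$$h'(w)=-\frac{3\coth w}{w^2}-\frac3{w\sinh^2w}+\frac{2\coth w}{\sinh^2w}<0.$$

Hence $g$ has at most two zeros and $\{g<0\}$ is an interval. So $r$ is strictly increasing, strictly decreasing and strictly increasing on three consecutive intervals, some of which may be empty. An interior zero of $f$ is a local maximum, so $r-A_1$ passes there from positive to negative. This can happen only once. Therefore $\nu^*$ is supported on $\{0,\eta,\infty\}$ for some $\eta$.

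Now suppose $\xi^*=0$, so that $Y(\nu^*)=1$. Power one requires rejecting every unit with finite $\eta$, so $Y(\nu)=1$ is equivalent to $e^L\nu([0,\infty))\le1$. Replace the part of $\nu^*$ on $[0,\infty)$ by one atom with the same mass and the same integral of $u_t$. The new law lies in $\mathcal N$ and still has $Y=1$.

In both cases $\max_{\mathcal N}Y$ is attained by a law on $\{0,\eta,\infty\}$. Writing out the definition of $Y$ for such a law gives $U_k(x)$.

**Part 3: sharpness.** Move the atoms at $0$ and $\infty$ to $1/n$ and $n$. Restore the constraint by mixing in a vanishing mass at one of these two points. This is possible because $u_t(1/n)\to x/\kappa<x$ and $u_t(n)\to1>x$. The resulting laws $\nu_n\in\mathcal N$ converge weakly to the maximizer, so $Y(\nu_n)\to U_k(x)$.

Take $\mu=1$ and $S=\sigma$, and let $Q_1$ be the law of $1/\eta$ under $\nu_n$. Let $Q_0$ be $Q_1/\Gamma$ plus mass $1-1/\Gamma$ at a fourth value. This model has standardized power $x$ and $y=Y(\nu_n)$. It is a HART model when $\Gamma=1$. ∎

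### B.2 Proof of Theorem 2

Put $t_0=\bar\Phi^{-1}(1/\kappa)$, so that $t_0\sim\sqrt{2L}$.

**Part 1: a pointwise bound.** Let $t\ge t_0>2$ and $s\in[-\infty,\infty]$. Put $W=\bar\Phi(s)/\bar\Phi(t)$, $\beta=\bar\Phi(s-\eta)$ and $d=\min\{(t-s)_+,3\}$. By (A.2), $d\le\log_+W/(t_0-2)$.

If $s<t$, then $\beta-\bar\Phi(t-\eta)$ is the integral of $\phi$ over $[s-\eta,t-\eta]$. On this interval $\phi\le\min\{\phi(0),\sqrt\beta\}$, by (A.2). The integral is also at most $\beta\le3\min\{\phi(0),\sqrt\beta\}$. Hence, for all $s$,
$$\beta-\bar\Phi(t-\eta)\le\min\{\phi(0),\sqrt\beta\}\,\frac{\log_+W}{t_0-2}.\tag{B.1}$$

**Part 2: the upper bound in (a).** We may assume $y\ge L^{-3/4}$, since otherwise $y=o(\omega)$. Fix $\varepsilon\in(0,1/4)$ and define $t\ge t_0$ by $k\bar\Phi(t)=(1-2\varepsilon)y/\kappa$. Let $p=\int u_t\,d\nu$. With $s(S)$ from Lemma 2, the variable $W=\bar\Phi(s(S))/\bar\Phi(t)$ satisfies $E_0W\le k/(1-2\varepsilon)$ and $E_1W\le4\Gamma$. Averaging (B.1) gives
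$$y-p\le\frac{\phi(0)}{t_0-2}\{I_k-\log(1-2\varepsilon)\}.\tag{B.2}$$

It remains to check that the cutoff $t$ is valid. Since $\log_+^2W\le W$, (B.1) and Cauchy–Schwarz give $E_1\beta-p\le c\sqrt{E_1\beta}$, where $c=2\sqrt\Gamma/(t_0-2)$. We have $E_1\beta\ge y$ and $c=o(\sqrt y)$, and $w-c\sqrt w$ increases for $w\ge c^2/4$. Thus, for large $\kappa$ and uniformly over models,
$$p\ge y-c\sqrt y\ge(1-\varepsilon)y\ge(1+\varepsilon)\kappa k\bar\Phi(t).\tag{B.3}$$
So $x\ge p$. Letting $\varepsilon\downarrow0$ in (B.2) proves the bound.

**Part 3: sharpness in (a).** Assume $I_k>0$, as otherwise there is nothing to prove. Fix a bounded $W$ with $E_0W\le k$ and $E_1\log_+W>0$. Put $A=\{W>1\}$ and $q=Q_1(A)$.

Let $\eta=t$ on $A$ and $\eta=t/2$ elsewhere, where $t>0$ solves
$$q\,u_t(t)+(1-q)u_t(t/2)=\kappa k\bar\Phi(t).$$
The left side lies in $[q/2,1]$. So a solution exists for $\kappa>2$, and $t\sim\sqrt{2L}$. By Lemma 1 both sides equal $x$, whence $x=q/2+o(1/t)$.

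Consider the test that rejects when $S\in A$ and $Z>s(S)$, where $\bar\Phi(s(S))=W(S)\bar\Phi(t)$. Its size is at most $x/\kappa$. By (A.1), $t-s(S)=\{1+o(1)\}\log W(S)/t$ uniformly on $A$. Its power is therefore
$$q/2+\{E_1\log_+W+o(1)\}\,\omega.$$
This eventually exceeds $x$, so the test is valid. Bounded functions $W$ approach the supremum $I_k$ by monotone convergence, which proves sharpness.

For (3.1), put $\rho=dQ_1/dQ_0$. The choice $W=k\rho$ gives the lower bound. For the upper bound, Jensen's inequality gives
$$E_1\log_+W\le D+E_1\log\frac{1+W}\rho\le D+\log(1+k).$$

**Part 4: proof of (b).** In the HART model $Q_0=Q_1$, and $\log_+W\le W/e$ gives $I_k\le k/e$. Take $\sigma=1$ with probability $k/e$ and $\sigma=2$ otherwise, and let $W=e\,\mathbb I(\sigma=1)$. The construction of Part 3 is then a HART model with $\mu=t$, and it attains $k/e$. This proves the third assertion and the lower bound in the first.

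For a constant covariate, $y=x_z$ and $I_2=\log2$. The construction with $W=2$ is homoscedastic. This proves the second assertion.

It remains to bound $y-x_z$ when the effects have both signs. By the Neyman–Pearson lemma we may take the oracle to threshold the likelihood ratio, which is strictly convex in $z$. It therefore rejects on two disjoint sets $\{z>s_+(\sigma)\}$ and $\{z<-s_-(\sigma)\}$. Put $a_\pm=E\bar\Phi(s_\pm(\sigma))$, so that $a_++a_-\le y/\kappa$.

Compare it with the $z$-value test that rejects when $Z>t_+$ or $Z<-t_-$, where $\bar\Phi(t_\pm)=(1-2\varepsilon)a_\pm$. A side with $a_\pm=0$ is omitted. Oracle rejections on the side opposite to the sign of $\mu$ contribute at most $y/\kappa$ to its power. For the others, apply (B.1) with $W=\bar\Phi(s_\pm(\sigma))/\bar\Phi(t_\pm)$, choosing the side by the sign of $\mu$.

That sign is independent of $\sigma$, so $E_1W\le1/(1-2\varepsilon)$ and $E_1\log_+W\le1/\{e(1-2\varepsilon)\}$. Repeat Part 2 with $E_1\beta\ge y(1-1/\kappa)$. It shows that, for $y\ge L^{-3/4}$ and large $\kappa$, the $z$-value test is valid and
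$$y-x_z\le\frac1\kappa+\frac{\phi(0)}{e(1-2\varepsilon)(t_0-2)}.$$
Let $\varepsilon\downarrow0$.

**Part 5: proof of (c).** Use Part 2 with $k=2$ and $\tau=2\bar\Phi(t)$. By (B.3), the expected number of $p$-values below $\tau$ is
$$N=m\{(1-\pi)\tau+\pi p\}\ge(1-\pi)\{1+\varepsilon(1-\alpha)\}\,m\tau/\alpha.$$
For small $\pi$, Lemma 3 applies with unit weights and $\gamma=\varepsilon(1-\alpha)/4$. The power of BH is thus at least $p-2/(e\gamma^2m\pi)=p-o(\omega)$. Now use (B.2) and let $\varepsilon\downarrow0$. ∎

### B.3 Proof of Theorem 3

Put
$$v_*=\sqrt{2B/3},\qquad s_*=\sqrt{v_*^2+2L},\qquad\Delta=\frac{v_*^2}{s_*-v_*}=\frac{v_*^2(s_*+v_*)}{2L}.$$
Then $s_*+\Delta=(s_*^3+v_*^3)/(2L)$, and direct expansion gives
$$\tfrac12(s_*+\Delta)^2=L+B+\Lambda,\tag{B.4}$$
$$\Lambda=v_*\Delta+\tfrac12\Delta^2\ge\max\Big\{\frac{v_*^3}{\sqrt{2L}},\frac{v_*^6}{2L^2}\Big\}.\tag{B.5}$$
Formula (B.5) gives the two asymptotic forms in Section 3.3. It also shows that multiplying $B$ and $L$ by factors $1+o(1)$ multiplies $\Lambda$ by $1+o(1)$.

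**Part 1: proof of (a).** For $w\ge0$ put $s_w=\sqrt{w^2+2\ell}$ and
$$f(w)=s_w+\frac{B'-w^2/2}{s_w-w}.$$
Using $1/(s_w-w)=(s_w+w)/(2\ell)$, we find
$$f'(w)=\frac{(s_w+w)(2B'-3w^2)}{4\ell s_w}.$$
So $f$ is largest at $w^2=2B'/3$. By (B.4), its maximum is $T=\sqrt{2\{\ell+B'+\Lambda(B',\ell)\}}$.

With $\lambda=e^\ell$, we claim that
$$\bar\Phi(T-\eta)\ge\bar\Phi(T)\,e^{\ell+B'}\,V_\lambda(\eta)\qquad\text{for all }\eta>0.\tag{B.6}$$
For $\eta\le\sqrt{2\ell}$, take $w=\ell/\eta-\eta/2\ge0$. Then $s_w-w=\eta$ and $s_w\eta-\eta^2/2=\ell$. Since $T\ge f(w)$,
$$T\eta-\eta^2/2=\ell+(T-s_w)\eta\ge\ell+B'-w^2/2.$$
Now (A.2) and (A.3) give (B.6). At $\eta=\sqrt{2\ell}$ the same calculation gives $\bar\Phi(T-\eta)\ge\bar\Phi(T)e^{\ell+B'}$. This proves (B.6) for larger $\eta$, because its left side increases and $V_\lambda\le1$.

Integrating (B.6) and applying Lemma 2 yields, with $k=2$,
$$\int u_T\,d\nu\ge\bar\Phi(T)e^{\ell+B'}(1-e^{\ell-L})e^{-B}=2\kappa\bar\Phi(T).$$
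So the two-sided cutoff $T$ is valid and has the claimed power.

**Part 2: upper bound on the loss when $L\le B^{3/2}$.** By (B.5), $\Lambda$ is at least a constant times $B^{3/4}$. Apply (a) with $\ell=L-1/B$. Then $B'=B+O(\log B)$, $\log T=O(\log B)$ and $T^2/2=L+B+\{1+o(1)\}\Lambda$. Since $\bar\Phi(T)\ge\phi(T)/(T+1)$ and $\kappa\ge e^L$, we obtain $\log x_p\ge-B-\{1+o(1)\}\Lambda$.

**Part 3: upper bound on the loss when $L>B^{3/2}$.** Now $\Lambda\sim v_*^3/\sqrt{2L}=o(B)$. Fix $\gamma\in(0,1)$ and set
$$A=(1+\gamma)\Lambda+\gamma,\qquad\lambda=(1-e^{-\gamma})e^L,\qquad2\kappa\bar\Phi(t)=e^{-B-A}.$$
We claim that, for large $B$,
$$V_\lambda(\eta)\le e^{(1+\gamma)\Lambda}\,\bar\Phi(t-\eta)\qquad\text{for all }\eta>0.\tag{B.7}$$
It suffices to bound $\beta=\bar\Phi(s-\eta)$ by the right side whenever $s<t$ and $\beta>\lambda\bar\Phi(s)$.

Put $d=t-s$ and $w=(s-\eta)_+$. Since $\bar\Phi(s)<1/\lambda$, we have $s\ge\{1-o(1)\}\sqrt{2L}$. By (A.1) and (A.2),
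$$sd\le\log\frac{\bar\Phi(s)}{\bar\Phi(t)}\le\log\frac\beta{\lambda\bar\Phi(t)}\le B_1-\frac{w^2}2,$$
where $B_1=B+A+\log\{2\Gamma/(1-e^{-\gamma})\}\sim B$. In particular $d=O(B/\sqrt L)$, so $d+d^2=o(\Lambda)$. The maximum of $w(B_1-w^2/2)$ over $w\ge0$ is $(2B_1/3)^{3/2}$. Therefore
$$\log\frac\beta{\bar\Phi(t-\eta)}\le d(w+1+d)\le\frac{(2B_1/3)^{3/2}}s+o(\Lambda)\le\{1+o(1)\}\Lambda,$$
uniformly in $s$ and $\eta$. This proves (B.7).

Lemma 2 gives $\int V_\lambda\,d\nu\ge e^{-\gamma-B}$. Hence $\int u_t\,d\nu\ge e^{-B-A}=2\kappa\bar\Phi(t)$, and $x_p\ge e^{-B-A}$. Let $\gamma\downarrow0$.

**Part 4: sharpness.** Define
$$q=e^{-2B/3},\qquad\bar\Phi(v)=e^{-B/3},\qquad\bar\Phi(s)=e^{-B/3-L},\qquad\eta=s-v.$$
Let a precise class have $Q_1$-mass $q$, $Q_0$-mass $q/\Gamma$ and effect $\eta$. Give the other class a small effect $\eta_0>0$. For $\Gamma=1$ this is a HART model with two variances. Rejecting precise units with $Z>s$ has power $e^{-B}$ and size $e^{-B}/\kappa$. So $y\ge e^{-B}$.

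The cutoff in Lemma 1 converges as $\eta_0\downarrow0$, because the limiting ratio is still continuous and strictly increasing. It is therefore enough to calculate $x_z$ at $\eta_0=0$. There its cutoff $t$ satisfies
$$q\bar\Phi(t-\eta)=(\kappa-1+q)\bar\Phi(t),\qquad x_z=\kappa\bar\Phi(t)\le e^cq\bar\Phi(t-\eta),$$
where $c=\log\{\kappa/(\kappa-1)\}$ is bounded in terms of $L_0$.

Let $g(w)=\log\{\bar\Phi(w-\eta)/\bar\Phi(w)\}$. Then $g(s)=L$ and $g(t)\ge L+2B/3-c$. Also $0<g'<\eta$, since $0<M'<1$. Hence $t-s\ge(2B/3-c)/\eta$.

By (A.1), $L\ge(s^2-v^2)/2$, so $\eta\le2L/(\sqrt{v^2+2L}+v)$. Since $v\sim v_*$, we get $t-s\ge\{1-o(1)\}\Delta$. Thus
$$\log\frac{e^{-B}}{x_z}\ge\int_v^{v+t-s}M-c\ge\{1-o(1)\}\Lambda-c.$$
If $L\ge B$ then $c=o(1)$. If $L<B$ then $\Lambda\to\infty$ by (B.5), so $c=o(\Lambda)$. Since $x_p\le x_z$, Parts 2–4 prove (b) for both standardized oracles. ∎

### B.4 Proof of Theorem 4

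**Part (a).** Extend each $F_j$ by the value 1 on $[1,\infty)$. Put $\tau=\alpha\pi p/4$ and $A=\sum_jF_j(\tau W_j)$. The terms of this sum are nonincreasing in $j$, so $F_j(\tau W_j)\le A/j$.

For $j>\varepsilon pm$ we have $W_j\ge2m/(jK^2)$. Concavity then gives
$$F_j(a_j)\le F_j(\tau W_j)\Big(1+\frac{a_j}{\tau W_j}\Big)\le F_j(\tau W_j)+\frac{AK^2a_j}{2m\tau}.$$
The indices $j\le\varepsilon pm$ contribute at most $\varepsilon pm$ to $\sum_jF_j(a_j)$. Summing over the others and using (4.1),
$$(1-\varepsilon)pm\le A+\frac{AK^2\bar a}{2\tau}\le(1+\varepsilon)A.$$
Thus $A\ge(1-2\varepsilon)pm$ and $\pi A\ge2m\tau/\alpha$. Lemma 3 with $\gamma=1/2$ gives $\mathrm{ETP}\ge\pi A-8/e\ge\pi A-3$.

**Part (b).** In the HART model the $F_j$ are concave, by the monotone likelihood ratio of $|Z|$. They are ordered because the power of a two-sided test increases with $|\mu|/\sigma_j$. We construct thresholds satisfying (4.1) by raising the oracle's cutoffs. Below, $C$ denotes constants that depend only on $\varepsilon$.

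*Discarding weak contributions.* Lemma 2 provides cutoffs $s_j$. Put $b_j=\bar\Phi(s_j)$ and $\beta_j(\mu)=\bar\Phi(s_j-|\mu|/\sigma_j)$. The $b_j$ average at most $y/\kappa$, and the $E\beta_j(\mu)$ average at least $y$.

Let $\lambda=\varepsilon\kappa\ge4$. Call $(j,\mu)$ *good* if $\beta_j(\mu)\ge\max(\varepsilon y,\lambda b_j)$, and put $g_j=E\{\beta_j(\mu);\ (j,\mu)\text{ good}\}$. Let $\mathcal J=\{j:g_j>\lambda b_j\}$. Each of these three restrictions removes at most $\varepsilon y$ of the average power. Hence
$$m^{-1}\sum_{j\in\mathcal J}g_j\ge(1-3\varepsilon)y.$$

For a good pair put $v=s_j-|\mu|/\sigma_j$. By (A.2), $v\le v_0:=\sqrt{2\log\{1/(\varepsilon y)\}}$. Also $\bar\Phi(v_+)\ge\beta_j(\mu)/2\ge\lambda b_j/2$. So $d=s_j-v_+$ is positive, and (A.1) gives $d(v_0+1+d)\ge\ell$, where $\ell=\log(\lambda/2)\ge L/C$. Treating $d\ge\sqrt\ell$ and $d<\sqrt\ell$ separately,
$$\frac1d\le\frac1{d_0}:=\frac{v_0+1}\ell+\frac1{\sqrt\ell}\le C\,\frac{\sqrt{1+B+L}}L.$$

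*Raising the cutoffs.* For $\xi>0$, set $a_j=2\bar\Phi(s_j+\xi)$ for $j\in\mathcal J$, and $a_j=0$ otherwise. Put $h=\xi(v_0+1+\xi)$. For a good pair, (A.1) gives $\bar\Phi(v+\xi)\ge e^{-h}\bar\Phi(v)$ and
$$\log\frac{\bar\Phi(v+\xi)}{\bar\Phi(s_j+\xi)}-\log\frac{\bar\Phi(v)}{\bar\Phi(s_j)}=\int_0^\xi\{M(s_j+w)-M(v+w)\}\,dw\ge\frac{\xi d_0}2.$$
Integrating over the good values of $\mu$ shows that, for $j\in\mathcal J$,
$$F_j(a_j)\ge e^{-h}g_j,\qquad F_j(a_j)\ge e^{\xi d_0/2}\lambda a_j/2.$$
Therefore $p\ge(1-3\varepsilon)ye^{-h}$ and $\bar a\le2pe^{-\xi d_0/2}/(\varepsilon\kappa)$. Since $\kappa\pi\alpha\ge1/4$, condition (4.1) holds if
$$\xi d_0\ge4\log(4K/\varepsilon).\tag{B.8}$$

*Choosing the shift.* Take $\xi=c\log(2+B)/d_0$ with $c\ge1$. Because $L\ge1$,
$$h\le Cc^2(\zeta\sqrt{1+B}+\zeta^2)\le Cc^2(2+B)^3.$$
The lower bound on $p$ then gives $K\le Cc^2(2+B)^3$. The right side of (B.8) is thus at most $4\log(Cc^2)+12\log(2+B)$, while its left side is $c\log(2+B)$. So (B.8) holds for a constant $c$ depending only on $\varepsilon$. Part (a) completes the proof. ∎

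## C Proof of Proposition 1

First let $0<\gamma<\infty$, and put $d=1/(\sqrt2\gamma)$ and $t_0=\bar\Phi^{-1}(1/\kappa)$. Wallace (1959) showed that if $c>0$ and $z$ have the same upper tail probability under $t_n$ and $N(0,1)$ respectively, then
$$\{1-1/(2n)\}\,n\log(1+c^2/n)\le z^2\le n\log(1+c^2/n).$$
Fix $\varepsilon\in(0,1)$. At two-sided levels in $[\varepsilon/\kappa,1/\kappa]$ we have $z=t_0+o(1)$. The inequality then gives
$$c=z+z^3/(4n)+o(1)=t_0+d+o(1).$$
Also $c\hat\sigma/\sigma=c+o_P(1)$, because $c^2/n\to0$. The power of the $t$-test at these levels is therefore $f(d)+o(1)$, uniformly in $\nu$, where
$$f(w)=\int\bar\Phi(t_0+w-\eta)\,d\nu(\eta).$$

The absolute $t$-statistic has a monotone likelihood ratio, so its oracle is a threshold test. Every valid test has size at most $1/\kappa$. The test of size $\varepsilon/\kappa$ is valid whenever its power is at least $\varepsilon$. Since $\varepsilon$ is arbitrary, $x_t=f(d)+o(1)$. The same argument gives $x_p=f(0)+o(1)$, and Theorem 2 then gives $y=f(0)+o(1)$.

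We have $\hat y\le y$, because $\hat\sigma$ can be simulated from $\sigma$, with equality when $\sigma$ is constant. Finally $f(0)-f(d)\le2\Phi(d/2)-1$, with equality for the constant effect $\eta=t_0+d/2$. This proves the result for $0<\gamma<\infty$.

The endpoint cases follow by comparison with finite $\gamma$. Indeed $x_t\le\hat y\le y$, and the power of the two-sided $t$-test at a given level and effect is nondecreasing in $n$. ∎

## D Proofs of Lemmas

### D.1 Proof of Lemma 1

For $k=1$ the likelihood ratio of $Z$ is $\int e^{\eta z-\eta^2/2}\,d\nu$. For $k=2$ the likelihood ratio of $|Z|$ is $\int\cosh(\eta z)e^{-\eta^2/2}\,d\nu$, for $z\ge0$. Both are strictly increasing and unbounded. The ratio in the lemma is the null average of the likelihood ratio beyond $t$, so it increases strictly and continuously from 1 to $\infty$. By the Neyman–Pearson lemma, threshold tests are optimal at every size. The best valid one has the smallest cutoff satisfying (2.3). ∎

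### D.2 Proof of Lemma 2

Let $\psi$ attain $y$, and define $s(S)$ by $\bar\Phi(s(S))=\int\psi(z,S)\phi(z)\,dz$. The first inequality is (2.3). The second is the Neyman–Pearson lemma applied conditionally on $(S,\eta)$. By (2.2), $E_1\bar\Phi(s(S))\le\Gamma y/\kappa=e^{-L}y$. Therefore
$$y\le E_1\{V_\lambda(|\eta|)+\lambda\bar\Phi(s(S))\}\le\int V_\lambda\,d\nu+\lambda e^{-L}y.\qquad∎$$

### D.3 Proof of Lemma 3

Let $\hat N=\#\{j:P_j\le\tau W_j\}$. If $\hat N\ge m\tau/\alpha$, then at least $\hat N$ indices satisfy $P_j\le\alpha\hat NW_j/m$. Hence $\hat r\ge\hat N$, and every hypothesis counted by $\hat N$ is rejected.

The opposite event implies $\hat N<(1-\gamma)N$, and has probability at most $e^{-\gamma^2N/2}$ by Chernoff's bound. On it, fewer than $N$ of the counted hypotheses can be missed. The expected number missed is therefore at most $Ne^{-\gamma^2N/2}\le2/(e\gamma^2)$. ∎
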